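\documentclass[10pt, reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{mathpazo}
\usepackage{enumerate}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ham}{\mathcal{H}_P}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[A Maximum Principle without a Regular Best Response]{A Maximum Principle for the Principal-Agent Problem without a Regular Best Response}
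\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93E20, 91B43, 49K45, 60H10}
\keywords{Principal-Agent Problem, Stochastic Maximum Principle, Hidden Action, Set-Valued Best Response}

\begin{abstract}
We prove a stochastic maximum principle for optimal contracts under hidden action, in the weak formulation with bounded drift and time-additive, square-integrable costs. The Agent's Hamiltonian is assumed to attain its optimum, but the best response may be multivalued and discontinuous, and no differentiability, convexity or Markov structure is required. If the participation constraint can be met strictly, every optimal contract has an adjoint process, defined for as long as payments matter to the Agent. This process is a continuous local martingale. It yields a pointwise maximum condition in effort and payment, and a first order condition in the strength of incentives. We solve an example with two effort levels, and show by another example that a finite second order adjoint process need not exist.
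\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

An employer, insurer or investor who cannot monitor a counterparty has to influence that party by making pay depend on results. The \textit{Principal-Agent problem} under \textit{hidden action} asks how this is best done. In this paper we derive necessary conditions for optimal contracts in continuous time which remain valid when the Agent reacts to incentives by jumping from one action to another.

The problem has two levels. The Principal commits to a cash-flow, and possibly a final lump sum, depending on the history of a noisy output. The Agent then chooses an effort, which affects the drift of the output. A contract must be \textit{incentive compatible}, so that the recommended effort is optimal for the Agent, and it must satisfy a \textit{participation constraint}. Among such contracts the Principal seeks the cheapest.

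The continuous time theory goes back to Holmstr\"om and Milgrom \cite{HM} and Sch\"attler and Sung \cite{SS}, and has since developed along two lines. The first is dynamic programming, with the Agent's continuation value as a state variable; see Sannikov \cite{San}, Cvitani\'c, Possama\"i and Touzi \cite{CPT} and, for games without a free terminal payment, Hern\'andez et al.\ \cite{HHHP}. It allows multivalued responses, but it identifies optimal contracts through verification theorems, which need a smooth value function. Huang and Touzi \cite{HT} recently replaced the Bellman equation by a backward stochastic differential equation (BSDE) when the Agent is risk neutral or both utilities are exponential. Kr\v{s}ek and Possama\"i \cite{KP} prove existence of optimal randomized contracts. The second line is the stochastic maximum principle, used by Williams \cite{Wil}, Cvitani\'c, Wan and Zhang \cite{CWZ}, and Cvitani\'c and Zhang \cite{CZ}.

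The work closest to ours is that of Djehiche and Helgesson \cite{DH}, extended to time inconsistent preferences in \cite{DH2}. Their result on hidden action, \cite[Theorem 3.8]{DH}, assumes that the effort set is convex and that the optimal effort is a given function $e^*$ of the output, the payment and the Agent's adjoint variable. The coefficients composed with $e^*$ must be continuously differentiable and satisfy a monotonicity condition. The multiplier of the Principal's cost is allowed to vanish. The conditions for the Principal in \cite{CWZ,CZ} are also obtained by differentiating the response, and general maximum principles for forward-backward systems, such as \cite{HJX}, require smooth coefficients. The recent model with hidden savings of Sung, Zhang and Zhu \cite{SZZ} assumes that the Agent's optimized Hamiltonian is differentiable in the adjoint variable. Such hypotheses fail in simple models. A bounded effort interval gives $e^*$ corners. Finitely many actions or a nonconvex effort cost make it jump, and an optimal contract may hold the Agent exactly at the jump over a whole time interval.

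Our goal is to remove the regularity of the response altogether. Let $\bar Z$ and $\bar\Sigma$ be the sensitivities to the noise of the Agent's and the Principal's continuation costs under an optimal contract. Let $u$ and $\U$ be their running costs and $\theta$ the normalized drift. The main result, Theorem \ref{Main}, provides a local martingale $R$, with volatility $\kappa$, such that the optimal effort and payment minimize
\[
\U(t,e,s)+\bar\Sigma_t\cdot\theta(t,e,s)+R_t\{u(t,e,s)+\bar Z_t\cdot\theta(t,e,s)\}
\]
over all pairs $(e,s)$ that are incentive compatible at the sensitivity $\bar Z_t$. It also gives a first order inequality, involving $\kappa$, against all incentive compatible choices at nearby sensitivities. This inequality becomes the adjoint equation when the response is smooth, and a complementary slackness rule when the effort set is finite. Moreover $R_t$ is a Pareto weight for the continuation contract at time $t$, although the problem is not convex.

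We assume that $\theta$ is bounded, that $\theta$ and $u$ are continuous in the effort, that the costs are square integrable uniformly in the effort, that the Agent's Hamiltonian attains its minimum, and that the participation constraint can be met strictly. The conclusions hold until payments cease to matter to the Agent, which in the usual models is the terminal time. Our formulation differs from that of \cite{DH} in one respect. There the Principal's cost and the participation constraint are written under the reference measure. We evaluate them under the measure induced by the effort, which is the more common convention; see \cite{CZ} and \cite[Remark 3.7]{DH}. Theorem \ref{Main} is the counterpart of their theorem under this convention. We do not treat their Hidden Contract model or the existence of optimal contracts.

Several ideas in the proof have earlier sources. Shifting the Agent's utility by a constant to obtain a martingale is due to Rogerson \cite{Rog}. Pareto weights serve as state variables in discrete time in Marcet and Marimon \cite{MM} and, under the first order approach, in Mele \cite{Mele}; for the role of lotteries there see Cole and Kubler \cite{CK}. That large sensitivities convexify the Principal's value is familiar from the Bellman equation, and is proved for a risk neutral Agent in \cite[Lemma 3.3]{HT}. To our knowledge the remaining steps are new. We show that each of the two one-sided marginal costs of the Agent's utility satisfies the first order inequality by itself (Proposition \ref{Key}). We then combine the two into one local martingale which inherits the inequality.

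Section \ref{Prelim} sets up the model and gives two ways of constructing incentive compatible contracts. Section \ref{Problem} proves the maximum principle and derives its special cases. Section \ref{Solved} solves an example with a discontinuous response. Section \ref{View} shows that the theorem has no general second order refinement. Auxiliary results are collected in the Appendix.

\section{Preliminaries}\label{Prelim}

Fix $T>0$ and a probability space $(\Omega,\F,\Prob)$ with a $d$-dimensional Brownian motion $W$. Let $\mathbb F=(\F_t)$ be its augmented filtration, with $\F=\F_T$ and predictable $\sigma$-field $\mathcal P$. Stopping times take values in $[0,T]$. The terms ``a.e.'' and ``in measure'' refer to $dt\otimes d\Prob$.

In the weak formulation the output solves $dx_t=\sigma(t,x_t)dW_t$ and generates $\mathbb F$. Effort gives it a drift $f$ through a change of measure, and only $\theta=\sigma^{-1}f$ enters the analysis. Dependence on the history of output, and any uncontrolled discounting, is absorbed in $(t,\omega)$. The data are thus sets $E$ of efforts, $S$ of payment rates and $L$ of lump sums, and maps
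\[
(\theta,u,\U):[0,T]\times\Omega\times E\times S\to\R^d\times\R\times\R,\qquad (v,\V):\Omega\times L\to\R\times\R .
\]
Here $u,v$ are the costs of the Agent and $\U,\V$ those of the Principal. A model without lump sums, as in \cite{DH}, has $L$ equal to one point. We suppress $\omega$ and assume the following throughout.
\begin{description}
\item[(A1)] $E$ is Polish, and $S$ and $L$ are standard Borel spaces. The maps $\theta,u,\U$ are $\mathcal P\otimes\mathcal B(E\times S)$-measurable and $v,\V$ are $\F\otimes\mathcal B(L)$-measurable. The maps $\theta$ and $u$ are continuous in $e$.
\item[(A2)] $|\theta|\le K$ for a constant $K$, and $|u|+|\U|\le g(t,s)$ for a finite $\mathcal P\otimes\mathcal B(S)$-measurable function $g$.
\item[(A3)] For all $(t,\omega)$, $z\in\R^d$ and $s\in S$ the infimum
\[
h(t,z,s):=\inf_{e\in E}\{u(t,e,s)+z\cdot\theta(t,e,s)\}
\]
is attained. The set of minimizers is denoted by $E^*(t,z,s)$.
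\end{description}
Condition (A3) is automatic if $E$ is compact, in particular if it is finite. The function $h$ is jointly measurable, concave and $K$-Lipschitz in $z$, and $|h(t,0,s)|\le g(t,s)$.

Let $\mathcal Q$ be the set of measures $\Q$ obtained from $\Prob$ by a Girsanov transformation with a predictable drift $\vartheta$, $|\vartheta|\le K$. We write $W^\Q=W-\int\vartheta\,dt$ and $\E^\Q_\rho=\E^\Q[\,\cdot\,|\F_\rho]$. The Cauchy-Schwarz inequality gives
\begin{equation}\label{CS}
\E^\Q_\rho|X|\le C_0\big(\E^{\Q'}_\rho X^2\big)^{1/2},\qquad \Q,\Q'\in\mathcal Q,\quad C_0:=\exp(2K^2T).
\end{equation}
Hence, by the Burkholder-Davis-Gundy inequality, $\int\phi\cdot dW^\Q$ is a $\Q$-martingale whenever $\E^{\Q'}\int_0^T|\phi|^2dt<\infty$ for some $\Q'\in\mathcal Q$. We use this without comment.

A \textit{cash-flow} is a predictable $S$-valued process $s$ with $\E\int_0^Tg(t,s_t)^2dt<\infty$. A \textit{lump sum} is an $L$-valued random variable $\ell$ with $v(\ell),\V(\ell)\in L^2(\Prob)$. An \textit{effort} is any predictable $E$-valued process $e$. A \textit{contract} is a triple $a=(e,s,\ell)$, and $\Prob^a\in\mathcal Q$ is the measure with drift $\theta(t,e_t,s_t)$. The continuation costs are
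\[
Y^a_t:=\E^a_t\Big[\int_t^Tu(t',e_{t'},s_{t'})dt'+v(\ell)\Big],\qquad
\Pi^a_t:=\E^a_t\Big[\int_t^T\U(t',e_{t'},s_{t'})dt'+\V(\ell)\Big].
\]
By Theorem \ref{Facts}(a) they are continuous, have suprema in $L^2(\Prob)$, and satisfy
\begin{equation}\label{Linear}
dY^a=-(u+Z^a\cdot\theta)dt+Z^a\cdot dW,\qquad d\Pi^a=-(\U+\Sigma^a\cdot\theta)dt+\Sigma^a\cdot dW
\end{equation}
with $Z^a,\Sigma^a\in L^2(dt\otimes d\Prob)$. The cost functionals are $\J_A(a):=Y^a_0$ and $\J_P(a):=\Pi^a_0$. A contract is \textit{incentive compatible} if its effort minimizes $\J_A(\cdot,s,\ell)$. We denote the set of such contracts by $\C$. The following description of $\C$ is classical; see \cite{EPQ,CZ}.

\begin{lemma}\label{Agent}
Given $(s,\ell)$, let $(Y,Z)$ solve
\begin{equation}\label{BSDE}
dY_t=-h(t,Z_t,s_t)dt+Z_t\cdot dW_t,\qquad Y_T=v(\ell).
\end{equation}
Then $Y^a\ge Y$ for every $a=(e,s,\ell)$. Moreover $a\in\C$ if and only if $e_t\in E^*(t,Z_t,s_t)$ a.e. Such efforts exist, and for them $(Y^a,Z^a)=(Y,Z)$.
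\end{lemma}
\begin{proof}
We have $Y^a_t-Y_t=\E^a_t\int_t^T\{u+Z\cdot\theta-h(\cdot,Z,s)\}dt'$. The integrand is nonnegative, and by measurable selection (Theorem \ref{Facts}(b)) some effort makes it vanish a.e.
\end{proof}

The next lemma lets the Principal prescribe the sensitivity up to a stopping time and then switch to existing contracts.

\begin{lemma}[Pasting]\label{Paste}
Let $\rho\le\rho'$ be stopping times, $s$ a cash-flow, and $z,e$ predictable processes with $\int_\rho^{\rho'}|z|^2dt<\infty$ a.s.\ and $e_t\in E^*(t,z_t,s_t)$ a.e.\ on $(\rho,\rho']$. Let $y$ be an adapted solution of
\begin{equation}\label{Forward}
dy_t=-h(t,z_t,s_t)dt+z_t\cdot dW_t\quad\text{on }[\rho,\rho'],
\end{equation}
with $\sup|y|\in L^2(\Prob)$. Suppose that $A_1,\dots,A_n\in\F_{\rho'}$ partition $\Omega$ and that $y_{\rho'}=Y^{a^i}_{\rho'}$ on $A_i$, where $a^i\in\C$. Then some $a\in\C$ agrees with $(e,s)$ on $(\rho,\rho']$, agrees with $a^i$ after $\rho'$ on $A_i$, and has $Y^a=y$ on $[\rho,\rho']$.
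\end{lemma}
\begin{proof}
Pay $s$ up to $\rho'$, and afterwards pay according to $a^i$ on $A_i$. Let $(Y,Z)$ solve \eqref{BSDE} for these payments. Use the prescribed effort after $\rho$, and a selection from $E^*(t,Z_t,s_t)$ up to $\rho$. This defines a contract $a$, and $(Y^a,Z^a)=(Y^{a^i},Z^{a^i})$ after $\rho'$ on $A_i$.

On $[\rho,\rho']$ the process $y+\int u\,dt$ is a $\Prob^a$-local martingale with integrable supremum, and $y_{\rho'}=Y^a_{\rho'}$. Hence $(Y^a,Z^a)=(y,z)$ there. It follows that $(Y^a,Z^a)$ solves \eqref{BSDE} on $[\rho,T]$, and so equals $(Y,Z)$ on that interval. Lemma \ref{Agent} gives $a\in\C$.
\end{proof}

A very large sensitivity over a very short time acts as a lottery.

\begin{lemma}[Lotteries]\label{Lottery}
Let $\rho<T$ be a stopping time, $a^0,a^1\in\C$, and $p$ an $\F_\rho$-measurable variable in $[0,1]$ which vanishes on $\{Y^{a^0}_\rho=Y^{a^1}_\rho\}$. Then there are $a_j\in\C$ with
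\[
Y^{a_j}_\rho=(1-p)Y^{a^0}_\rho+pY^{a^1}_\rho,\qquad \Pi^{a_j}_\rho\to(1-p)\Pi^{a^0}_\rho+p\Pi^{a^1}_\rho\quad\text{in }L^2(\Prob).
\]
\end{lemma}
\begin{proof}
Let $s$ be the cash-flow of $a^0$ and $\rho_j=(\rho+1/j)\wedge T$. On $(\rho,\rho_j)$ put $z_t=(\rho_j-t)^{-1/2}(1,0,\dots,0)$ and select $e_t\in E^*(t,z_t,s_t)$. Solve \eqref{Forward} on $[\rho,\rho_j)$ from $y_\rho=(1-p)Y^{a^0}_\rho+pY^{a^1}_\rho$. The drift is integrable up to $\rho_j$, while the quadratic variation diverges. By Theorem \ref{Facts}(c), $y$ is unbounded in both directions. Hence the first time $\rho'\ge\rho$ at which $y$ meets $Y^{a^0}$ or $Y^{a^1}$ is smaller than $\rho_j$. Until then $y$ lies between these two processes. Lemma \ref{Paste}, with $A_0=\{y_{\rho'}=Y^{a^0}_{\rho'}\}$ and $A_1=A_0^c$, gives $a_j\in\C$ with $Y^{a_j}_\rho=y_\rho$.

Put $p_j=\Prob^{a_j}(A_1|\F_\rho)$. Let $O_j$ be the sum of the moduli of continuity, at scale $1/j$, of $Y^{a^0},Y^{a^1},\Pi^{a^0},\Pi^{a^1}$ and $\int_0^\cdot g(t,s_t)dt$. Then $O_j\to0$ in $L^2(\Prob)$ by dominated convergence. Conditioning at $\rho'$ and using \eqref{CS}, we get for both $X=Y$ and $X=\Pi$ that
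\[
\big|X^{a_j}_\rho-(1-p_j)X^{a^0}_\rho-p_jX^{a^1}_\rho\big|\le C_0(\E_\rho O_j^2)^{1/2}\to0\quad\text{in }L^2(\Prob).
\]
The case $X=Y$ shows that $p_j\to p$ in probability on $\{Y^{a^0}_\rho\ne Y^{a^1}_\rho\}$. On the complement $p_j=p=0$. The case $X=\Pi$ and dominated convergence finish the proof.
\end{proof}

\section{The Problem}\label{Problem}

\subsection{Optimal contracts and the Hamiltonian}
The two levels of the problem are as follows.

\medskip\noindent\textbf{The Agent's problem:} Given $(s,\ell)$, minimize $\J_A(e,s,\ell)$ over all efforts $e$.

\medskip\noindent\textbf{The Principal's problem:} Given $w_0\in\R$, minimize $\J_P(a)$ over all $a\in\C$ satisfying the participation constraint $\J_A(a)\le w_0$.

\begin{definition}
An \textit{optimal contract} is a solution $\bar a=(\bar e,\bar s,\bar\ell)$ of the Principal's problem.
\end{definition}
As usual, an indifferent Agent is thus assumed to follow the recommendation. From now on we fix an optimal contract and write $\bar\Prob,\bar\E,\bar W,\bar Y,\bar Z,\bar\Pi,\bar\Sigma$ for the objects attached to it. The Hamiltonian of the Principal is
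\[
\Ham(t,z,e,s,R,\kappa):=\kappa\cdot z-R\,\{u+\bar Z_t\cdot\theta\}(t,e,s)-\{\U+\bar\Sigma_t\cdot\theta\}(t,e,s).
\]
For a function $\phi$ of $(z,e,s)$ write $\delta\phi=\phi(z,e,s)-\phi(\bar Z_t,\bar e_t,\bar s_t)$. Define
\[
\alpha:=\delta u+\bar Z_t\cdot\delta\theta,\qquad \beta:=\delta\U+\bar\Sigma_t\cdot\delta\theta,\qquad
\gamma:=\{u+\bar Z_t\cdot\theta\}(t,e,s)-h(t,\bar Z_t,s).
\]
These are functions of $(t,e,s)$. The quantity $\gamma\ge0$ is the Agent's regret from using $e$ at the sensitivity $\bar Z_t$, and it vanishes exactly on $E^*(t,\bar Z_t,s)$. We have, a.e.,
\begin{equation}\label{deltaH}
\delta\Ham=\kappa\cdot(z-\bar Z_t)-R\alpha-\beta,\qquad \alpha=\gamma+h(t,\bar Z_t,s)-h(t,\bar Z_t,\bar s_t).
\end{equation}
For predictable processes $R,\kappa,B$ and $r>0$ we measure the failure of first order optimality by
\[
\Lambda_t(r;R,\kappa,B):=\sup\Big\{\frac{(\delta\Ham-B_t\gamma)^+}{r+|\alpha|}:\ |z-\bar Z_t|\le r,\ s\in S,\ e\in E^*(t,z,s)\Big\},
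\]
where $\Ham$ is evaluated at $(R_t,\kappa_t)$. By Theorem \ref{Facts}(b) this is measurable for the completion of $\mathcal P$.

\subsection{The marginal costs of the Agent's utility}
For $a\in\C$ put $\eta^a=Y^a-\bar Y$ and $\xi^a=\Pi^a-\bar\Pi$. The space $L^2(\Omega;C([0,T];\R^2))$ is separable. We may therefore fix $a^1,a^2,\ldots\in\C$ whose pairs $(\eta^n,\xi^n)$ are dense among all $(\eta^a,\xi^a)$. With $\inf\emptyset=+\infty$, define
\[
D^\pm_t:=\inf\Big\{\frac{\xi^n_t}{|\eta^n_t|}:\ \pm\eta^n_t>0\Big\},\qquad
\tau^\pm:=\inf\{t:\ \pm\eta^n_t\le0\text{ for all }n\}\wedge T,
\]
and $\tau:=\tau^+\vee\tau^-$. The processes $D^\pm$ are predictable and have upper semicontinuous paths. Every $(\eta^a,\xi^a)$ is an a.s.\ uniform limit of members of the sequence. Hence, for each $a\in\C$, a.s.,
\begin{equation}\label{Slope}
\xi^a_t\ge D^\pm_t|\eta^a_t|\ \text{ whenever }\pm\eta^a_t>0,\qquad\text{and}\qquad \pm\eta^a_{\tau^\pm}\le0\ \text{ on }\{\tau^\pm<T\}.
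\end{equation}
So $D^+$ and $D^-$ are the lowest prices per unit at which the Principal can raise and lower the Agent's continuation cost. The stopping times $\tau^+$ and $\tau^-$ are the first times at which this becomes impossible.

\begin{lemma}\label{Extreme}
On $\{\tau^+<T\}$ the lump sum $\bar\ell$ maximizes $v$, the payment $\bar s_t$ maximizes $h(t,\bar Z_t,\cdot)$ for a.e.\ $t\ge\tau^+$, and $\eta^a\le0$ on $[\tau^+,T]$ for each $a\in\C$. The same holds for $\tau^-$ with ``minimizes'' and $\eta^a\ge0$.
\end{lemma}
\begin{proof}
Let $a=(e,s,\ell)\in\C$ and
\[
G_t=\int_t^T\{h(\cdot,\bar Z,s)-h(\cdot,\bar Z,\bar s)\}dt'+v(\ell)-v(\bar\ell).
\]
For any contract $a'=(e',s,\ell)$ and stopping time $\rho$, \eqref{Linear} and \eqref{deltaH} give $Y^{a'}_\rho-\bar Y_\rho=\E^{a'}_\rho[G_\rho+\int_\rho^T\gamma(t,e'_t,s_t)dt]$. Take first $e'=e$, and then $e'_t\in E^*(t,\bar Z_t,s_t)$. Since $Y^a\le Y^{a'}$, we obtain, with $a'$ the second choice,
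\begin{equation}\label{Compare}
\E^a_\rho G_\rho\le\eta^a_\rho\le\E^{a'}_\rho G_\rho .
\end{equation}
Select $s^*$ and $\ell^*$ which strictly increase $h(t,\bar Z_t,\cdot)$ and $v$ wherever this is possible, and equal $\bar s$ and $\bar\ell$ elsewhere. Let $s=s^*$ where $g(t,s^*_t)\le N$, let $\ell=\ell^*$ where $|v(\ell^*)|+|\V(\ell^*)|\le N$, and keep $\bar s,\bar\ell$ elsewhere. For these payments $G\ge0$, so \eqref{Slope} and \eqref{Compare} force $G_{\tau^+}=0$ on $\{\tau^+<T\}$. Letting $N\to\infty$ proves the first two claims.

For arbitrary payments and $t<T$ we now have $G_t\le0$ on $\{\tau^+\le t\}$, and \eqref{Compare} gives the third claim. For $\tau^-$ interchange the roles of the two inequalities in \eqref{Compare}.
\end{proof}

In particular $\tau=T$ a.s.\ if $h(t,z,\cdot)$ is never constant, or if $v$ is never constant. The former holds, for example, when $\theta$ does not depend on $s$ and $u$ is strictly decreasing in $s$ on a nontrivial interval $S$.

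\begin{lemma}\label{Static}
\begin{enumerate}[(a)]
\item For each $a\in\C$ and $t<T$, $\xi^a_t\ge0$ a.s.\ on $\{\eta^a_t=0\}$.
\item Almost surely, $-D^+_t\le D^-_t$ for all $t<T$.
\item If $\J_A(a)<w_0$ for some $a\in\C$, there is a finite $\lambda\ge0$ with $\lambda(\bar Y_0-w_0)=0$ and $-D^+_0\le\lambda\le D^-_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Follow $\bar a$, but switch to $a$ at time $t$ on $A=\{\eta^a_t=0,\ \xi^a_t<0\}$. By Lemma \ref{Paste} this contract is in $\C$ and has the same $\J_A$. It changes $\J_P$ by $\bar\E[\xi^a_t\one_A]$, so $A$ is null.

(b) Fix $t,m,n$ and let $A=\{\eta^m_t<0<\eta^n_t\}$. Apply Lemma \ref{Lottery} to $a^m,a^n$ with $p=|\eta^m_t|/(|\eta^m_t|+\eta^n_t)$ on $A$ and $p=0$ elsewhere. The resulting contracts have $\eta_t=0$ on $A$. By (a), in the limit,
\[
0\le(1-p)\xi^m_t+p\xi^n_t=p\eta^n_t\Big(\frac{\xi^m_t}{|\eta^m_t|}+\frac{\xi^n_t}{\eta^n_t}\Big)\quad\text{on }A.
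\]
This holds simultaneously for all $m,n$ and rational $t$, and then for all $t<T$ by continuity.

(c) Contracts with $\eta_0<0$ satisfy the participation constraint, so $D^-_0\ge0$. If $\bar Y_0=w_0$, the hypothesis gives $D^-_0<\infty$, and we take $\lambda=D^-_0$. Suppose that $\bar Y_0<w_0$. If $\eta^n_0>0$, the lotteries between $\bar a$ and $a^n$ with a small $p>0$ satisfy the constraint, so $\xi^n_0\ge0$. Hence $D^+_0\ge0$, and we take $\lambda=0$.
\end{proof}

For the rest of this subsection we assume the hypothesis of (c), so that $D^\pm_0>-\infty$. We give the arguments for $D:=D^+$. Those for $D^-$ are the same, with the signs of $\eta$, $\alpha$ and $z-\bar Z$ reversed. We may suppose that some $\eta^n_0$ is positive, since otherwise $\tau^+=0$. Put
\[
D^k_t:=\min\{\xi^n_t/\eta^n_t:\ n\le k,\ \eta^n_t\ge1/k\},\qquad\text{so that }D^k\downarrow D .
\]
Call a stopping time $\sigma<T$ \textit{reducing} if some $D^k$ is bounded above by a constant on $[0,\sigma]$. Such a time is smaller than $\tau^+$, and the maximum of two reducing times is reducing. The times
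\[
\inf\Big\{t:\ \max_{n\le k}\eta^n_t\le1/k\ \text{ or }\ \max_{n\le k}|\xi^n_t|\ge N\Big\}\wedge(T-T/k)
\]
are reducing when $k$, and then $N$, are large. If $t<\tau^+(\omega)$, one of them exceeds $t$, by compactness of $[0,t]$. Thus $[0,\tau^+)$ is the union of an increasing sequence of intervals $[0,\sigma]$ with $\sigma$ reducing.

\begin{lemma}\label{Dynamic}
Let $\sigma<T$, let $D^k$ be bounded above on $[0,\sigma]$, and let $\rho\le\rho'\le\sigma$ be stopping times. Let $s$ be a cash-flow and $z,e$ predictable processes, with $\zeta:=z-\bar Z$ bounded and $e_t\in E^*(t,z_t,s_t)$ a.e. Let $\Q\in\mathcal Q$ have drift $\theta(t,e_t,s_t)$. Suppose that
\[
d\eta_t=-\alpha(t,e_t,s_t)dt+\zeta_t\cdot dW^\Q_t\quad\text{on }[\rho,\rho'],
\]
that $\eta_\rho$ is a positive constant, and that $0\le\eta\le1/k$. Then
\begin{equation}\label{DynIneq}
D_\rho\eta_\rho\le\E^\Q_\rho\Big[\int_\rho^{\rho'}\beta(t,e_t,s_t)dt+D^k_{\rho'}\eta_{\rho'}\Big].
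\end{equation}
\end{lemma}
\begin{proof}
Pasting $a^1,\dots,a^k$ at time $\rho'$ gives $a'\in\C$ with $\eta^{a'}_{\rho'}\ge1/k$ and $\xi^{a'}_{\rho'}=D^k_{\rho'}\eta^{a'}_{\rho'}$. Lemma \ref{Lottery}, applied to $\bar a$ and $a'$ with $p=\eta_{\rho'}/\eta^{a'}_{\rho'}$, gives $a_j\in\C$ with $\eta^{a_j}_{\rho'}=\eta_{\rho'}$ and $\xi^{a_j}_{\rho'}\to D^k_{\rho'}\eta_{\rho'}$ in $L^2(\Prob)$.

Since $\alpha+\zeta\cdot\theta=h(t,z,s)-h(t,\bar Z,\bar s)$, the process $y=\bar Y+\eta$ solves \eqref{Forward}. By Lemma \ref{Paste} there is $b_j\in\C$ which follows $(e,s)$ on $(\rho,\rho']$ and $a_j$ afterwards, with $\eta^{b_j}_\rho=\eta_\rho$. By \eqref{Linear},
\[
\xi^{b_j}_\rho=\E^\Q_\rho\Big[\int_\rho^{\rho'}\beta\,dt+\xi^{a_j}_{\rho'}\Big].
\]
The left side is at least $D_\rho\eta_\rho$ by \eqref{Slope}. Let $j\to\infty$ and use \eqref{CS}.
\end{proof}

\begin{lemma}\label{Sub}
On $[0,\tau^\pm)$ the process $D^\pm$ is finite and
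\begin{equation}\label{DM}
D^\pm_t=D^\pm_0+\int_0^tq^\pm\cdot d\bar W+A^\pm_t,
\end{equation}
where $q^\pm$ is predictable and $A^\pm$ is predictable, right-continuous, nondecreasing and null at zero.
\end{lemma}
\begin{proof}
Let $\sigma$ be reducing. In Lemma \ref{Dynamic} take $(z,e,s)=(\bar Z,\bar e,\bar s)$ and $\eta\equiv1/k$, and let $k\to\infty$. Monotone convergence gives $D_\rho\le\bar\E_\rho D_{\rho'}$ for $\rho\le\rho'\le\sigma$. Since $D_0>-\infty$, every $D_{\rho'}$ is $\bar\Prob$-integrable. By Lemma \ref{Cadlag}, $D_{\cdot\wedge\sigma}$ is a c\`adl\`ag $\bar\Prob$-submartingale. Theorem \ref{Facts}(d) gives \eqref{DM} on $[0,\sigma]$. By uniqueness, the decompositions for different $\sigma$ are consistent.
\end{proof}

The next proposition is the main step. The candidates $-D^+$ and $D^-$ for the adjoint process need not be martingales. We start a perturbation slightly away from $\bar Y$ and restart it often. It then stays on one side of $\bar Y$, and it remains so small that the drifts $A^\pm$ do not matter.

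\begin{proposition}\label{Key}
As $r\downarrow0$, $\Lambda(r;-D^+,-q^+,0)\to0$ in measure on $[0,\tau^+)$, and $\Lambda(r;D^-,q^-,0)\to0$ in measure on $[0,\tau^-)$.
\end{proposition}
\begin{proof}
Write $q=q^+$ and $A=A^+$. It suffices to work on $[0,\sigma]$ with $\sigma$ reducing. Since $D$ only jumps upwards, stopping when it falls below a large negative level lets us assume that $D$ is bounded on $[0,\sigma]$. By Theorem \ref{Facts}(d),
\[
C_1:=C_0\Big\|A_\sigma+2K\int_0^\sigma|q_t|dt\Big\|_{L^2(\bar\Prob)}<\infty .
\]
Fix $c>0$ and an integer $n\ge T$. Put $\Delta=T/n$, $x=\Delta^{1/4}\ge\Delta$ and $\rho_i=(i\Delta)\wedge\sigma$. By bounded convergence we can choose $k$ such that $D^k$ is bounded on $[0,\sigma]$ and
\begin{equation}\label{Choosek}
C_0\sum_{i=1}^n\|D^k_{\rho_i}-D_{\rho_i}\|_{L^2(\bar\Prob)}\le1 .
\end{equation}
Let $r>0$ satisfy $4rx\le1/k$, and let $G_r=\{(t,\omega):t\le\sigma,\ \Lambda_t(r;-D,-q,0)>c\}$. By measurable selection there are predictable processes $z',e',s'$ and a predictable set $G\subset G_r$, of at least half the measure of $G_r$, on which $g(t,s'_t)$ is bounded, $|z'-\bar Z|\le r$, $e'_t\in E^*(t,z'_t,s'_t)$, and
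\begin{equation}\label{Gain}
D\alpha'-q\cdot(z'-\bar Z)-\beta'\ge c\,(r+|\alpha'|).
\end{equation}
Primes on $\alpha,\beta,\theta$ indicate evaluation at $(t,e'_t,s'_t)$.

\textit{The perturbation.} For $0\le i<n$ and $t\in[\rho_i,\rho_{i+1}]$ let
\[
I^i_t=\int_{\rho_i}^t\one_G\,(r+|\alpha'|)dt',\qquad N^i_t=\int_{\rho_i}^t\one_G\,(z'-\bar Z)\cdot(dW-\theta'dt').
\]
Let $\nu_i$ be the first time at which $I^i=r\Delta$ or $|N^i|=rx$, and $\nu_i=\rho_{i+1}$ if there is none. Let $(z,e,s)$ equal $(z',e',s')$ on $G\cap\bigcup_i(\rho_i,\nu_i]$ and $(\bar Z,\bar e,\bar s)$ elsewhere. Let $\zeta$ and $\Q$ be as in Lemma \ref{Dynamic}. On $[\rho_i,\rho_{i+1}]$ the process
\[
\eta_t=2rx-\int_{\rho_i}^t\alpha\,dt'+\int_{\rho_i}^t\zeta\cdot dW^\Q
\]
stays in $[0,4rx]$. Indeed, the first integral is bounded by $r\Delta\le rx$ in absolute value, and the second equals $N^i_{t\wedge\nu_i}$.

\textit{An upper bound for the gain.} We have $dD=q\cdot dW^\Q+q\cdot\delta\theta\,dt+dA$. Since $D$ and $\eta$ are bounded, the product rule gives
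\[
\E^\Q[D_{\rho_{i+1}}\eta_{\rho_{i+1}}-D_{\rho_i}\eta_{\rho_i}]
=\E^\Q\int_{(\rho_i,\rho_{i+1}]}\big\{(-D\alpha+q\cdot\zeta+\eta\,q\cdot\delta\theta)dt+\eta\,dA\big\}.
\]
Combining this with \eqref{DynIneq} and \eqref{Gain},
\begin{align*}
c\,\E^\Q I^i_{\nu_i}&\le\E^\Q\int_{\rho_i}^{\rho_{i+1}}(D\alpha-q\cdot\zeta-\beta)dt\\
&\le4rx\,\E^\Q\Big[A_{\rho_{i+1}}-A_{\rho_i}+2K\int_{\rho_i}^{\rho_{i+1}}|q|dt+D^k_{\rho_{i+1}}-D_{\rho_{i+1}}\Big].
\end{align*}
Summing over $i$ and using \eqref{CS} and \eqref{Choosek}, we find
\begin{equation}\label{Upper}
c\sum_i\E^\Q I^i_{\nu_i}\le4rx\,(C_1+1).
\end{equation}

\textit{A lower bound for the gain.} Unless $|N^i_{\nu_i}|=rx$, we have $I^i_{\nu_i}\ge r\int_{\rho_i}^{\rho_{i+1}}\one_Gdt$. The stopped process $N^i$ is a $\Q$-martingale with quadratic variation at most $r^2\Delta$. So the exceptional event has $\Q$-probability at most $\Delta/x^2=x^2$. With $|G|:=\int_0^T\one_Gdt$ it follows that
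\[
\sum_i\E^\Q I^i_{\nu_i}\ge r\,\big(\E^\Q|G|-Tx^2\big).
\]
Together with \eqref{Upper} this bounds $\E^\Q|G|$. Since $\E|G|\le C_0(T\,\E^\Q|G|)^{1/2}$ by \eqref{CS}, we conclude that
\[
\limsup_{r\downarrow0}\,(dt\otimes d\Prob)(G_r)\le2C_0\sqrt T\,\Big(Tx^2+\frac{4x(C_1+1)}{c}\Big)^{1/2}.
\]
The left side does not depend on $n$, and the right side tends to zero as $n\to\infty$.
\end{proof}

\subsection{The maximum principle}
It remains to merge the two marginal costs into a single adjoint process.

\begin{theorem}[The Maximum Principle under Hidden Action]\label{Main}
Assume (A1)--(A3) and that $\J_A(a)<w_0$ for some $a\in\C$. Let $\bar a$ be an optimal contract. Then there are a number $\lambda\ge0$, with $\lambda(\J_A(\bar a)-w_0)=0$, and a predictable process $\kappa$, with $\int_0^t|\kappa|^2dt'<\infty$ for $t<\tau$, such that
\[
R_t=\lambda+\int_0^t\kappa\cdot d\bar W,\qquad 0\le t<\tau,
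\]
has the following properties.
\begin{enumerate}[(i)]
\item \textup{(Pareto weight.)} For each $a\in\C$, almost surely,
\[
\bar\Pi_t+R_t\bar Y_t\le\Pi^a_t+R_tY^a_t\quad\text{for all }t<\tau .
\]
\item \textup{(Maximum condition.)} Almost everywhere on $[0,\tau)$,
\[
\Ham(t,\bar Z_t,\bar e_t,\bar s_t,R_t,\kappa_t)=\max_{s\in S,\ e\in E^*(t,\bar Z_t,s)}\Ham(t,\bar Z_t,e,s,R_t,\kappa_t).
\]
\item \textup{(Adjoint inequality.)} There is a finite predictable $B\ge0$, equal to zero on $[0,\tau^+)$, such that $\Lambda(r;R,\kappa,B)\to0$ in measure on $[0,\tau)$ as $r\downarrow0$. That is,
\[
\delta\Ham\le B_t\gamma+o(1)\,(r+|\alpha|)
\]
uniformly over $|z-\bar Z_t|\le r$, $s\in S$ and $e\in E^*(t,z,s)$, where $o(1)\to0$ in measure.
\item \textup{(Transversality.)} Almost surely on the event that $v$ is not constant on $L$, we have $\tau=T$, the limit $R_T=\lim_{t\uparrow T}R_t$ exists in $\R$, and $\bar\ell$ minimizes $\V+R_Tv$ over $L$.
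\end{enumerate}
\end{theorem}
\begin{proof}
Take $\lambda$ from Lemma \ref{Static}(c), and let $\Lambda^+$ and $\Lambda^-$ be the two quantities in Proposition \ref{Key}. We construct $R$ so that (iii) holds and
\begin{equation}\label{Between}
R\ge-D^+\ \text{ on }[0,\tau^+),\qquad R\le D^-\ \text{ on }[0,\tau^-).
\end{equation}

\textit{Before $\tau^+\wedge\tau^-$.} If this time is not zero, Lemmas \ref{Static}, \ref{Sub} and \ref{Interpolate} give a predictable $w$ with values in $[0,1]$ such that, for $\kappa=(1-w)q^--wq^+$, we have $R=(1-w)D^--wD^+$ a.e. They also give \eqref{Between} on this interval. Since $\delta\Ham$ is affine in $(R,\kappa)$, we have $\Lambda(r;R,\kappa,0)\le\Lambda^++\Lambda^-$ there.

On $\{\tau^+\ne\tau^-\}$ one of the processes $D^\pm$ is finite and c\`adl\`ag beyond $\tau^+\wedge\tau^-$. The path of $R$ is then bounded on one side. By Theorem \ref{Facts}(c), $|\kappa|^2$ is integrable up to $\tau^+\wedge\tau^-$, and $R$ extends continuously to that time.

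\textit{On $[\tau^-,\tau^+)$.} Put $\kappa=-q^+$. Then $R+D^+$ is nondecreasing on this interval. It is nonnegative at $\tau^-$, because $D^+$ only jumps upwards, or by the choice of $\lambda$ if $\tau^-=0$. Lemma \ref{Extreme} and \eqref{deltaH} show that $\alpha\ge0$ for all $(e,s)$. Hence replacing $-D^+$ by the larger number $R$ does not increase $\delta\Ham$, and $\Lambda(r;R,\kappa,0)\le\Lambda^+$.

\textit{On $[\tau^+,\tau^-)$.} Put $\kappa=q^-$ and $B=D^--R$. As before, $B\ge0$. Now Lemma \ref{Extreme} and \eqref{deltaH} give $\alpha\le\gamma$. Replacing $D^-$ by $R$ increases $\delta\Ham$ by $B\alpha\le B\gamma$, so $\Lambda(r;R,\kappa,B)\le\Lambda^-$.

With $B=0$ before $\tau^+$, this proves \eqref{Between}, and (iii) follows from Proposition \ref{Key}. Choose $r_j\downarrow0$ such that
\begin{equation}\label{Subseq}
\Lambda_t(r_j;R,\kappa,B)\to0\quad\text{a.e.\ on }[0,\tau).
\end{equation}
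For $z=\bar Z_t$ and $e\in E^*(t,\bar Z_t,s)$ we have $\gamma=0$, so \eqref{Subseq} gives $\delta\Ham\le0$. This is (ii).

For (i) we must show that $\xi^a_t+R_t\eta^a_t\ge0$ on $\{t<\tau\}$, and by continuity we may fix $t<T$. If $\eta^a_t>0$, then $t<\tau^+$ by Lemma \ref{Extreme}, and \eqref{Slope} and \eqref{Between} apply. The case $\eta^a_t<0$ is symmetric. The case $\eta^a_t=0$ is Lemma \ref{Static}(a).

Finally let $\Omega_1$ be the event in (iv). Lemma \ref{Extreme} gives $\tau=T$ on $\Omega_1$. Select $\ell^*$ with $v(\ell^*)\ne v(\bar\ell)$ on $\Omega_1$, and truncate it as in the proof of that lemma. This gives countably many $a\in\C$ such that, at almost every point of $\Omega_1$, one of them has $\eta^a_T\ne0$. By (i), $R$ is then bounded on one side near $T$, so it converges by Theorem \ref{Facts}(c). Letting $t\uparrow T$ in (i) shows that $(\V+R_Tv)(\bar\ell)\le(\V+R_Tv)(\ell)$ a.s.\ on $\Omega_1$, for every lump sum $\ell$. If $\bar\ell$ failed to be a pointwise minimizer with positive probability, selection and truncation would give a lump sum violating this inequality.
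\end{proof}

\begin{remark}
The process $B$ can be nonzero only after the contract has become the worst possible one for the Agent, and often it is not needed even then. Let $e\in E^*(t,\bar Z_t+\zeta,s)$. From $h(t,\bar Z_t+2\zeta,s)\le h(t,\bar Z_t+\zeta,s)+\zeta\cdot\theta(t,e,s)$ we get
\begin{equation}\label{Regret}
0\le\gamma(t,e,s)\le2h(t,\bar Z_t+\zeta,s)-h(t,\bar Z_t+2\zeta,s)-h(t,\bar Z_t,s).
\end{equation}
For fixed $s$ the right side is $o(|\zeta|)$, since $h$ is Lipschitz and directionally differentiable in $z$. The estimate is uniform in $s$ if $S$ is finite. It is also uniform if $\theta$ does not depend on $s$ and $u=u_1(t,e)+u_2(t,s)$. In these cases (iii) holds with $B\equiv0$.
\end{remark}

\begin{remark}
The cases left out of the theorem are simple. If no $a\in\C$ has $\J_A(a)<w_0$, then $\tau^-=0$. By Lemma \ref{Extreme}, $(\bar e_t,\bar s_t)$ then minimizes $u+\bar Z_t\cdot\theta$ over $E\times S$. This is the maximum condition with weight zero on the Principal's cost.

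After $\tau$ we have $\alpha=0$ for every pair competing in (ii), and (ii) holds with any value of $R$. Otherwise, using pairs with $\beta<0$ in Lemma \ref{Paste}, with $y=\bar Y$, would lower $\J_P$ without changing $\J_A$.
\end{remark}

\subsection{Special cases}
Condition (iii) takes a familiar form when the model has more structure.

\begin{corollary}\label{Special}
Under the assumptions of Theorem \ref{Main}, the following hold a.e.\ on $[0,\tau)$.
\begin{enumerate}[(a)]
\item For every $\zeta\in\R^d$,
\[
\kappa_t\cdot\zeta\le\limsup_{\varepsilon\downarrow0}\frac1\varepsilon\inf\big\{\beta(t,e,\bar s_t):\ e\in E^*(t,\bar Z_t+\varepsilon\zeta,\bar s_t)\big\}.
\]
\item Suppose that $e^*(z)\in E^*(t,z,\bar s_t)$, that $e^*(\bar Z_t)=\bar e_t$, and that the function $\psi(z)=\{\U+\bar\Sigma_t\cdot\theta\}(t,e^*(z),\bar s_t)$ is differentiable at $\bar Z_t$. Then $\kappa_t=\nabla\psi(\bar Z_t)$.
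\item Suppose that $E$ is finite, and let $J_t=E^*(t,\bar Z_t,\bar s_t)\setminus\{\bar e_t\}$. Then there are $\mu_t(e)\ge0$ with
\[
\kappa_t=\sum_{e\in J_t}\mu_t(e)\{\theta(t,\bar e_t,\bar s_t)-\theta(t,e,\bar s_t)\}.
\]
\item In (c), suppose also that $t<\tau^+$, that $\bar s_t$ is interior to $S\subset\R$, that $u$ and $\U$ are differentiable in $s$, that $\theta$ does not depend on $s$, and that $\theta(t,\bar e_t)$ is not in the convex hull of $\{\theta(t,e):e\in J_t\}$. Then $\mu_t$ can be chosen so that, with derivatives evaluated at $(t,\bar s_t)$,
\[
\U_s(\bar e_t)+R_tu_s(\bar e_t)+\sum_{e\in J_t}\mu_t(e)\{u_s(\bar e_t)-u_s(e)\}=0 .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Fix a point at which \eqref{Subseq} holds. Given $\zeta$, put $\varepsilon_j=r_j/(1+|\zeta|)$. For $s=\bar s_t$ and $e\in E^*(t,\bar Z_t+\varepsilon_j\zeta,\bar s_t)$, \eqref{deltaH} and \eqref{Regret} give $\alpha=\gamma=o(\varepsilon_j)$ uniformly in $e$. Hence $\varepsilon_j\kappa_t\cdot\zeta\le\beta+o(\varepsilon_j)$, which proves (a). Applying (a) to $\pm\zeta$ proves (b).

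For (c), put $\theta_e=\theta(t,\bar e_t,\bar s_t)-\theta(t,e,\bar s_t)$. If $\theta_e\cdot\zeta\le0$ for all $e\in J_t$, then $\bar e_t\in E^*(t,\bar Z_t+\varepsilon\zeta,\bar s_t)$ for small $\varepsilon$. So $\kappa_t\cdot\zeta\le0$ by (a), and Farkas' lemma gives (c).

For (d), let $(\zeta,\varsigma)\in\R^d\times\R$ satisfy $\theta_e\cdot\zeta+\{u_s(\bar e_t)-u_s(e)\}\varsigma<0$ for all $e\in J_t$. Then $\bar e_t\in E^*(t,\bar Z_t+\varepsilon\zeta,\bar s_t+\varepsilon\varsigma)$ for small $\varepsilon$. Since $B_t=0$, \eqref{Subseq} gives $\kappa_t\cdot\zeta-\{\U_s(\bar e_t)+R_tu_s(\bar e_t)\}\varsigma\le0$. Such directions exist by the assumption on the convex hull. They are therefore dense in the cone defined by the weak inequalities, and Farkas' lemma applies again.
\end{proof}

Part (b) and Theorem \ref{Main}(ii) give the adjoint equation and the maximum condition of the smooth theory, with multiplier one on the Principal's cost. The Agent's adjoint pair $(p,q)$ in \cite{DH} is $(-\bar Y,-\bar Z)$. Part (c) says that the Pareto weight moves only while the Agent is indifferent between actions. Part (d) is a continuous time analogue of the multiplier rule of Grossman and Hart \cite{GH}.

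\begin{example}
Because (a) holds in every direction, it can exclude corners. Let $d=1$, $E=[0,1]$, $\theta=e$ and $u=e^2/2+u_2(t,s)$, and let $\U$ be differentiable in $e$. The response $e^*(z)=(-z)^+\wedge1$ has a corner at $z=0$. Where $\bar Z_t=0$, the directions $\zeta=\pm1$ give
\[
0\le-\kappa_t\le\U_e(t,0,\bar s_t)+\bar\Sigma_t .
\]
Hence, before $\tau$, we have $\bar Z_t\ne0$ almost everywhere on the set where a little effort would benefit the Principal, that is, where $\U_e(t,0,\bar s_t)+\bar\Sigma_t<0$.
\end{example}

\section{A Solved Example}\label{Solved}

We consider an Agent who either works or shirks, and who has exponential utility of the payment net of the cost of effort. Let $d=1$, $E=\{0,1\}$, $S=\R$ and $v=\V=0$, and let
\[
\theta=be,\qquad u=\exp(ce-s),\qquad \U=s-me,\qquad b>0,\quad m>c>0,\quad w_0>0 .
\]
Put $k=(1-\exp(-c))/b$. Working is a best response exactly when $z\le-ku(1,s)$, and shirking exactly when $z\ge-ku(1,s)$. Thus no continuous response $e^*$ exists. Theorem \ref{Main} applies with $\tau=T$, since a large constant payment meets the participation constraint strictly.

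The theorem determines the payments once the effort and $\lambda$ are known. Let $\bar a$ be optimal and $\bar u_t=u(\bar e_t,\bar s_t)$. Adding a constant $x$ to the cash-flow multiplies $\bar u,\bar Y,\bar Z$ by $\exp(-x)$ and preserves incentive compatibility. By (i), $x(T-t)+R_t\bar Y_t(\exp(-x)-1)\ge0$ for all $x$. Hence $R_t\bar Y_t=T-t$, and It\^o's formula gives
\begin{equation}\label{ExIto}
\kappa_t=-R_t\bar Z_t/\bar Y_t,\qquad R_t\bar u_t-\kappa_t\bar Z_t=1 .
\end{equation}
Where $\bar e_t=0$, Corollary \ref{Special}(c) gives $\kappa_t\le0$, with equality unless the Agent is indifferent. Indifference would mean $\bar Z_t<0$ and so $\kappa_t>0$. Therefore $\kappa_t=\bar Z_t=0$ and $R_t\bar u_t=1$. Where $\bar e_t=1$ we have $\bar Z_t<0$, so $\kappa_t>0$. The same corollary then forces indifference, $\bar Z_t=-k\bar u_t$. By \eqref{ExIto}, $R_t\bar u_t$ is the positive root $n(t)$ of
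\[
n+\frac{k^2n^2}{T-t}=1 .
\]

It remains to choose the effort. The root $n(t)$ is the minimizer in
\[
\varphi(t):=\min_{n>0}\Big\{n-1-\log n+\frac{k^2n^2}{2(T-t)}\Big\},
\]
and $\varphi$ increases to infinity as $t\uparrow T$. Let $t^*=\inf\{t\ge0:\varphi(t)\ge m-c\}<T$. Put $\bar n(t)=n(t)$ for $t<t^*$ and $\bar n(t)=1$ afterwards. We claim that the following contract is optimal:
\begin{equation}\label{ExContract}
\bar e_t=\one_{\{t<t^*\}},\quad \bar s_t=c\bar e_t+\log\frac{R_t}{\bar n(t)},\quad
dR_t=\bar e_t\frac{k\bar n(t)}{T-t}R_t\,d\bar W_t,\quad R_0=\frac T{w_0}.
\end{equation}
The process $R$ has bounded relative volatility, so $\bar s$ is a cash-flow. By It\^o's formula, $\bar Y_t=(T-t)/R_t$ and $\bar Z_t=-k\bar e_t\bar u_t$. Hence the contract is incentive compatible and $\J_A=w_0$.

To verify optimality, let
\[
F(t,y)=(T-t)\log\frac{T-t}{y}-\int_t^T(m-c-\varphi(t'))^+dt' .
\]
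Take any $a\in\C$, note that $Y^a>0$ on $[0,T)$, and put $n_t=(T-t)u(e_t,s_t)/Y^a_t$. Under $\Prob^a$ the process $\int_0^t\U\,dt'+F(t,Y^a_t)$ has drift
\[
(c-m)e_t+n_t-1-\log n_t+\frac{(T-t)(Z^a_t)^2}{2(Y^a_t)^2}+(m-c-\varphi(t))^+ .
\]
This is nonnegative, because $|Z^a_t|\ge ku(1,s_t)$ when $e_t=1$. It vanishes for \eqref{ExContract}. By Jensen's inequality, $F(\rho,Y^a_\rho)\le\Pi^a_\rho+(m-c)(T-\rho)$ for stopping times $\rho<T$. Localizing along $\rho\uparrow T$ gives
\[
\J_P(a)\ge F(0,Y^a_0)\ge F(0,w_0)\qquad\text{if }\J_A(a)\le w_0 .
\]
For \eqref{ExContract} the martingale part has a bounded integrand, and $F(t,\bar Y_t)\to0$ in $L^1(\bar\Prob)$ as $t\uparrow T$. So equality holds and the claim is proved.

Throughout $[0,t^*)$ this optimal contract keeps the Agent at the discontinuity of the response. The response is locally constant everywhere else, so differentiating it would suggest $\kappa=0$. In fact $\kappa>0$ on the whole interval.

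\section{A View Towards Second Order Conditions}\label{View}

The sensitivity $z$ acts as a control in the diffusion coefficient of \eqref{Forward}. In view of Peng's maximum principle \cite{Peng}, one might hope to sharpen Theorem \ref{Main}(iii) to
\begin{equation}\label{Second}
\delta\Ham\le\tfrac12\Gamma_t|z-\bar Z_t|^2,\qquad s\in S,\ e\in E^*(t,z,s),
\end{equation}
with a finite second order adjoint process $\Gamma$. Under our assumptions this is false, and no power rate of convergence holds in general in (iii).

\begin{example}
Fix $p\in(1,2)$. Let $d=1$, $E=[-1,1]$, $L=\R$ and $w_0=0$, let $S$ be one point, and let
\[
\theta=e,\qquad u=e^2/2,\qquad v=-\ell,\qquad \U=-c|e|^p,\qquad \V=|\ell|^p .
\]
Here $c=\exp(-NT)$, where $N$ is so large that $N-px/2+p(p-1)x^2/2\ge x^p$ for all $x\ge0$.

For $a\in\C$ we have $|e_t|=|Z^a_t|\wedge1$, and hence $u\le|Z^a|/2$. It\^o's formula applies to $|y|^p$, whose derivative is absolutely continuous, and $Z^a=0$ a.e.\ on $\{Y^a=0\}$. Taking $x=|Z^a|/|Y^a|$, we see that the $\Prob^a$-drift of $\exp(Nt)|Y^a_t|^p$ is at least $|Z^a_t|^p$. By H\"older's inequality $\sup|Y^a|^p$ is $\Prob^a$-integrable, so localization gives
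\[
c\,\E^a\int_0^T|e_t|^pdt\le\E^a|\ell|^p .
\]
Thus $\J_P\ge0$ on $\C$, and the contract $\bar e=0$, $\bar\ell=0$ is optimal.

Constant lump sums show that the participation constraint can be met strictly and that $\tau^\pm=T$. In Theorem \ref{Main}(i) they give $|\ell|^p-R_t\ell\ge0$ for all $\ell$, so $R=0$ and $\kappa=0$. Since $\bar Z=\bar\Sigma=0$, we obtain $\delta\Ham=c|z|^p$ and $\alpha=z^2/2$ for $|z|\le1$. Hence \eqref{Second} fails for every finite $\Gamma_t$. Moreover $\Lambda_t(r;R,\kappa,0)$ is of exact order $r^{p-1}$, where $p-1$ may be arbitrarily small.
\end{example}

A comparison with distant sensitivities, such as the one that determined $t^*$ in Section \ref{Solved}, therefore needs further assumptions. We also leave open the case of several agents. Our proof relies on the continuation cost being scalar, so that there are only two directions in which to move it.

\appendix
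\section{Technical Theorems}

We use the following standard results. For (a) see \cite{EPQ}, for (b) \cite[Chapter III]{CV}, for (c) \cite[Chapter V]{RY}, and for (d) \cite[Chapters VI and VII]{DMB} and \cite[Chapters V and VIII]{RY}.

\begin{theorem}\label{Facts}
\begin{enumerate}[(a)]
\item Consider a BSDE with terminal value in $L^2(\Prob)$ and a predictable driver which is uniformly Lipschitz in $z$ and square integrable at $z=0$. It has a unique solution with $\E[\sup|Y|^2+\int_0^T|Z|^2dt]<\infty$. Uniqueness also holds on $[\rho,T]$ for any stopping time $\rho$.
\item Let $(X,\mathcal X,\mu)$ be a finite measure space, $X'$ a nonempty standard Borel space and $G\in\mathcal X\otimes\mathcal B(X')$. The projection of $G$ on $X$ is measurable for the completion of $\mathcal X$. There is an $\mathcal X$-measurable map $\phi$ with $(x,\phi(x))\in G$ for $\mu$-almost every $x$ in the projection.
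\item Let $M$ be a continuous local martingale on $[0,\rho)$, with $\rho$ predictable. Almost surely, as $t\uparrow\rho$, either $\langle M\rangle$ and $M$ both have finite limits, or $\langle M\rangle\to\infty$, $\limsup M=+\infty$ and $\liminf M=-\infty$.
\item Let $\Q\in\mathcal Q$. A c\`adl\`ag $\Q$-submartingale has a unique decomposition $X=X_0+\int q\cdot dW^\Q+A$, with $A$ predictable, right-continuous, nondecreasing and null at zero. If $X$ is bounded, then $\E^\Q[A_T^2+\int_0^T|q|^2dt]<\infty$.
\end{enumerate}
\end{theorem}

We also need two lemmas. The first concerns path regularity, and the second places a local martingale between the two marginal costs.

\begin{lemma}\label{Cadlag}
Let $X$ be an optional process which is bounded above and has upper semicontinuous paths. Suppose that $X_\rho\in L^1(\bar\Prob)$ and $X_\rho\le\bar\E_\rho X_{\rho'}$ for all stopping times $\rho\le\rho'$. Then $X$ is a.s.\ finite and c\`adl\`ag.
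\end{lemma}
\begin{proof}
By the regularization theorem for submartingales, the right limits of $X$ along dyadic multiples of $T$ define an adapted c\`adl\`ag process $\tilde X$, with $\tilde X_T:=X_T$. Upper semicontinuity gives $\tilde X\le X$. Given $\rho$, let $\rho_j\downarrow\rho$ be its dyadic approximations, strictly larger than $\rho$ on $\{\rho<T\}$. The reverse Fatou lemma gives $X_\rho\le\limsup_j\bar\E_\rho X_{\rho_j}\le\tilde X_\rho$. So $X_\rho=\tilde X_\rho$ for every stopping time, and the optional section theorem shows that $X$ and $\tilde X$ are indistinguishable.
\end{proof}

\begin{lemma}\label{Interpolate}
Let $\rho>0$ be a predictable time. Suppose that $D^\pm$ have the form \eqref{DM} on $[0,\rho)$, that $-D^+\le D^-$ there, and that $-D^+_0\le\lambda\le D^-_0$. Then there is a predictable $w$ with values in $[0,1]$ such that
\begin{equation}\label{Mix}
R_t:=\lambda+\int_0^t\{(1-w)q^--wq^+\}\cdot d\bar W=(1-w_t)D^-_t-w_tD^+_t
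\end{equation}
a.e.\ on $[0,\rho)$. In particular, a.s., $-D^+_t\le R_t\le D^-_t$ for all $t<\rho$.
\end{lemma}
\begin{proof}
Fix $\varepsilon>0$. Put $X=D^++D^-+\varepsilon\ge\varepsilon$, $C^\pm=\int X^{-1}dA^\pm$ and $C=C^++C^-$. The jumps of $C$ equal $(X_t-X_{t-})/X_t<1$, so the Dol\'eans exponential $\mathcal E$ of $-C$ is positive. Define
\[
w^\varepsilon_t=\mathcal E_t\Big(w^\varepsilon_0+\int_{(0,t]}\mathcal E^{-1}dC^-\Big),\qquad w^\varepsilon_0=\frac{D^-_0-\lambda}{X_0}\in[0,1].
\]
Then $w^\varepsilon\ge0$ and $dw^\varepsilon_t=-w^\varepsilon_{t-}dC_t+dC^-_t$. The process $1-w^\varepsilon$ solves the same linear equation with $C^+$ in place of $C^-$, so it is nonnegative too. The equation can be written
\[
X_t\,dw^\varepsilon_t=(1-w^\varepsilon_{t-})dA^-_t-w^\varepsilon_{t-}dA^+_t .
\]
Since $w^\varepsilon$ has finite variation, $d(w^\varepsilon X)_t=w^\varepsilon_{t-}dX_t+X_t\,dw^\varepsilon_t$. The finite variation terms in $D^--w^\varepsilon X$ therefore cancel, and
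\[
\lambda+\int_0^t\{(1-w^\varepsilon_-)q^--w^\varepsilon_-q^+\}\cdot d\bar W=(1-w^\varepsilon_t)D^-_t-w^\varepsilon_tD^+_t-\varepsilon w^\varepsilon_t .
\]
So the predictable process $w^\varepsilon_-$ satisfies \eqref{Mix} a.e.\ with an error of at most $\varepsilon$.

Take $\varepsilon=1/j$. By weak compactness in $L^2(dt\otimes d\Prob)$ and Mazur's lemma, some convex combinations of $\{w^{1/i}_-:i\ge j\}$ converge a.e.\ to a predictable $w$ with values in $[0,1]$. Both sides of \eqref{Mix} are affine in $w$, so these combinations satisfy it with an error of at most $1/j$. Dominated convergence for stochastic integrals, applied up to stopping times announcing $\rho$, gives \eqref{Mix}. The last assertion follows by right-continuity.
\end{proof}

\begin{thebibliography}{HHHP24}
\bibitem[CV77]{CV} C. Castaing and M. Valadier, \textit{Convex Analysis and Measurable Multifunctions}, Lecture Notes in Math. 580, Springer, 1977.
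\bibitem[CK12]{CK} H. Cole and F. Kubler, \textit{Recursive contracts, lotteries and weakly concave Pareto sets}, Rev. Econ. Dyn. \textbf{15} (2012), 479--500.
\bibitem[CPT18]{CPT} J. Cvitani\'c, D. Possama\"i and N. Touzi, \textit{Dynamic programming approach to principal-agent problems}, Finance Stoch. \textbf{22} (2018), 1--37.
\bibitem[CWZ09]{CWZ} J. Cvitani\'c, X. Wan and J. Zhang, \textit{Optimal compensation with hidden action and lump-sum payment in a continuous-time model}, Appl. Math. Optim. \textbf{59} (2009), 99--146.
\bibitem[CZ13]{CZ} J. Cvitani\'c and J. Zhang, \textit{Contract Theory in Continuous-Time Models}, Springer, 2013.
\bibitem[DM82]{DMB} C. Dellacherie and P.-A. Meyer, \textit{Probabilities and Potential B}, North-Holland, 1982.
\bibitem[DH14]{DH} B. Djehiche and P. Helgesson, \textit{The Principal-Agent problem; a stochastic maximum principle approach}, arXiv:1410.6392.
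\bibitem[DH15]{DH2} B. Djehiche and P. Helgesson, \textit{The Principal-Agent problem with time inconsistent utility functions}, arXiv:1503.05416.
\bibitem[EPQ97]{EPQ} N. El Karoui, S. Peng and M. C. Quenez, \textit{Backward stochastic differential equations in finance}, Math. Finance \textbf{7} (1997), 1--71.
\bibitem[GH83]{GH} S. Grossman and O. Hart, \textit{An analysis of the principal-agent problem}, Econometrica \textbf{51} (1983), 7--45.
\bibitem[HHHP24]{HHHP} C. Hern\'andez, N. Hern\'andez-Santib\'a\~nez, E. Hubert and D. Possama\"i, \textit{Closed-loop equilibria for Stackelberg games: a story about stochastic targets}, arXiv:2406.19607.
\bibitem[HM87]{HM} B. Holmstr\"om and P. Milgrom, \textit{Aggregation and linearity in the provision of intertemporal incentives}, Econometrica \textbf{55} (1987), 303--328.
\bibitem[HJX18]{HJX} M. Hu, S. Ji and X. Xue, \textit{A global stochastic maximum principle for fully coupled forward-backward stochastic systems}, SIAM J. Control Optim. \textbf{56} (2018), 4309--4335.
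\bibitem[HT26]{HT} Y. Huang and N. Touzi, \textit{Backward SDE characterization of the finite horizon Principal-Agent problem}, arXiv:2608.22818.
\bibitem[KP23]{KP} D. Kr\v{s}ek and D. Possama\"i, \textit{Randomisation with moral hazard: a path to existence of optimal contracts}, arXiv:2311.13278.
\bibitem[MM19]{MM} A. Marcet and R. Marimon, \textit{Recursive contracts}, Econometrica \textbf{87} (2019), 1589--1631.
\bibitem[Mel14]{Mele} A. Mele, \textit{Repeated moral hazard and recursive Lagrangeans}, J. Econom. Dynam. Control \textbf{42} (2014), 69--85.
\bibitem[Pen90]{Peng} S. Peng, \textit{A general stochastic maximum principle for optimal control problems}, SIAM J. Control Optim. \textbf{28} (1990), 966--979.
\bibitem[RY99]{RY} D. Revuz and M. Yor, \textit{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.
\bibitem[Rog85]{Rog} W. Rogerson, \textit{Repeated moral hazard}, Econometrica \textbf{53} (1985), 69--76.
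\bibitem[San08]{San} Y. Sannikov, \textit{A continuous-time version of the principal-agent problem}, Rev. Econ. Stud. \textbf{75} (2008), 957--984.
\bibitem[SS93]{SS} H. Sch\"attler and J. Sung, \textit{The first-order approach to the continuous-time principal-agent problem with exponential utility}, J. Econom. Theory \textbf{61} (1993), 331--371.
\bibitem[SZZ26]{SZZ} J. Sung, J. Zhang and Z. Zhu, \textit{A general model for continuous time Principal-Agent problem under hidden action}, arXiv:2607.17212.
\bibitem[Wil08]{Wil} N. Williams, \textit{On dynamic principal-agent problems in continuous time}, working paper, University of Wisconsin--Madison, 2008.
\end{thebibliography}

\end{document}
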